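\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\piK}{\pi^{\mathrm{Kelly}}}

\title[A zero-growth turnpike under exploration]{Long-horizon optimal investment with exploration and portfolio constraints: a zero-growth turnpike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study entropy-regularized expected utility maximization under a convex portfolio constraint, with the exploration rate $m$ fixed and the horizon $T$ tending to infinity. The classical portfolio turnpike theorem fails for every $m>0$, and we find what replaces it. Suppose that the interest rate is positive and the constraint is loose or absent. For a class of utilities containing every power utility with risk aversion $\gamma>1$, optimal policies converge to a (truncated) Gaussian distribution centered at the Kelly portfolio, with the variance at which wealth stops growing. This limit depends neither on the utility nor on $m$. Rescaled log-wealth converges to a Brownian bridge. For power utility, terminal wealth converges in law to a limit that does not depend on initial wealth, and its certainty equivalent tends to $(m_*/m)^{1/(\gamma-1)}$, where $m_*$ is determined by the market and the constraint. Tight constraints restore growth and lead to the uniform policy. Merton's strategy is recovered only when $m$ is exponentially small in $T$, and we give the exact exponent.
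\end{abstract}
\maketitle

\section{Introduction}
Reinforcement learning (RL) in continuous time is commonly built on the exploratory formulation of \cite{WZZ}. The agent draws her actions from a distribution and is rewarded for its entropy at a rate $m$. This formulation has been applied to mean-variance selection \cite{WZ} and to logarithmic utility \cite{JSW}. It is usually regarded as a small perturbation of the original problem. In these examples the optimal policy is centered at the classical strategy, and convergence as $m\to0$ is known in considerable generality \cite{TZZ}.

Chau, Nguyen and Nguyen \cite{CNN} formulate the exploratory expected utility problem for a general utility, with the portfolio weight restricted to an interval. For logarithmic utility they obtain a truncated Gaussian optimal policy and study the exploration cost, which equals $mT/2$ without constraints. Little is known about their problem for other increasing utilities. For power utility without constraints, Chen and Gu \cite{CG} show that the value is infinite if $\gamma<1$ and finite if $\gamma>1$, and they point out that the Hamilton--Jacobi--Bellman (HJB) equation does not separate. The available solutions for power utility concern modified objectives, with a wealth-dependent exploration rate \cite{CG,LYYZ}, a recursive one \cite{DDJZ2,NN}, or a prescribed policy variance \cite{DDJZ1}.

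In classical portfolio theory, general utilities become tractable at long horizons. Turnpike theorems say that an investor whose utility behaves like a power at large wealth uses Merton's strategy for that power when maturity is distant \cite{CH,HZ,DRB,GKRX}. Rates of convergence are given in \cite{BZ,Yam}. We know of no such result under exploration. This leads to our question: \emph{what does the exploring investor of \cite{CNN} do when her horizon is long?}

In this paper we show that she behaves like the logarithmic investor of \cite{CNN}, but at an exploration rate $m_*$ that she did not choose. It is the rate at which the exploration cost uses up the whole growth rate of the market. With one stock, Sharpe ratio $\rho$, interest rate $r\ge0$ and no constraint, the limiting policy is
\[
\mathcal N\Big(\frac{\mu-r}{\sigma^2},\frac{m_*}{\sigma^2}\Big),\qquad m_*=2r+\rho^2,
\]
for every risk aversion $\gamma>1$ and every $m>0$. Its mean is $\gamma$ times Merton's fraction, and its variance does not vanish with $m$. Log-wealth makes excursions of order $\sqrt T$ and returns to order one at maturity. We prove this for any number of assets and any sufficiently loose convex constraint, under growth conditions on the utility alone. We also expand the value function up to $o(1)$, find the limiting exploration cost, and determine the other long-run regimes.

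Several of our tools come from elsewhere. We rewrite the objective as a relative entropy cost by the Gibbs variational principle, as in Kullback--Leibler control \cite{Tod}. The way $m_*$ is selected is familiar from Gibbs conditioning \cite{Csi}. Our test function is modelled on the Hopf--Cole solution of Burgers' equation \cite{Hopf}. Starting ever earlier with the same noise is borrowed from \cite{EKMS}, and one step uses displacement convexity \cite{McC}. Here, however, the policy controls the volatility, so the Hopf--Cole transformation does not linearize the problem. The main step is instead a coupling that joins two nearly optimal wealth paths at vanishing cost. It requires no regularity theory for the HJB equation.

Section \ref{s:form} sets up the problem and defines $m_*$. Section \ref{s:main} contains the main theorem. Section \ref{s:regimes} treats tight constraints and vanishing exploration rates and gives a numerical example. Section \ref{s:random} considers random coefficients, and Section \ref{s:concl} concludes. The longer proofs are in the Appendix.

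\medskip\noindent\textbf{Notation.} For a density $\lambda$ and a function $\varphi$ we write $\varphi(\lambda)=\int\varphi(\pi)\lambda(\pi)d\pi$. The entropy is $h(\lambda)=-\int\lambda\ln\lambda$ and the relative entropy is $D(\lambda|\nu)=\int\lambda\ln(\lambda/\nu)$. We denote by $\mathcal N(a,Q)|_\cC$ the Gaussian law with mean $a$ and covariance $Q$ conditioned on $\cC$. Constants $C$ may change from line to line and never depend on $T$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

\section{Formulation}\label{s:form}
Consider a Black--Scholes market with interest rate $r\in\R$ and $d$ risky assets, with excess returns $\theta\ne0$ and positive definite covariance matrix $\Sigma$. Portfolio weights lie in a closed convex set $\cC\subseteq\R^d$ with nonempty interior. The setting of \cite{CNN} is $d=1$ with $\cC=\R$ or $\cC=[a,b]$. Put
\[
q(\pi)=\tfrac12\pi^\top\Sigma\pi,\qquad g(\pi)=r+\theta^\top\pi-q(\pi),\qquad \piK=\Sigma^{-1}\theta,\qquad \rho^2=\theta^\top\Sigma^{-1}\theta .
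\]
Thus $g(\pi)$ is the growth rate of the portfolio $\pi$.

\subsection{The problem without exploration}
Let $U_\gamma(x)=x^{1-\gamma}/(1-\gamma)$ for $0<\gamma\ne1$, and $U_1=\ln$. Merton's strategy $\pi^\gamma$ is the maximizer in
\[
c_\gamma=\max_{\pi\in\cC}\{r+\theta^\top\pi-\gamma q(\pi)\},
\]
and the optimal expected utility is $U_\gamma(xe^{c_\gamma T})$. For $\cC=\R^d$ we have $\pi^\gamma=\piK/\gamma$ and $c_\gamma=r+\rho^2/(2\gamma)$.

\subsection{The problem with exploration}
Let $(W_t)_{t\in\R}$ be the canonical two-sided scalar Brownian motion, and let $\cF_t$ be generated by its increments before $t$ and the null sets. Then $\cF_0$ serves as the independent source of randomness in \cite{CNN}. An \emph{admissible policy} is a progressively measurable process $(\lambda_t)_{0\le t\le T}$ of densities on $\cC$ with $\E\int_0^T(q(\lambda_t)+|h(\lambda_t)|)dt<\infty$. The exploratory wealth is $X=e^Y$, where
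\begin{equation}\label{e:Y}
dY_t=g(\lambda_t)\,dt+\sqrt{2q(\lambda_t)}\,dW_t,\qquad Y_0=\ln x .
\end{equation}
This is the wealth equation of \cite{CNN} in logarithmic form. The objective and the value are
\[
J_T(x,\lambda)=\E\Big[U(X_T)+m\int_0^Th(\lambda_t)\,dt\Big],\qquad v_T(x)=\sup_\lambda J_T(x,\lambda).
\]
We call a family $(\lambda^T)$ \emph{asymptotically optimal} if $(v_T(x)-J_T(x,\lambda^T))/m\to0$ as $T\to\infty$, and we write $X^T$ for its wealth. Such families exist whenever the value is finite. Our results hold for all of them, and in particular for exact maximizers when these exist.

\subsection{Logarithmic policies and the critical exploration rate}
For $U=\ln$ the optimal policy, found in \cite{CNN} for $d=1$, is the constant density
\[
\lambda^{\log}_m=\mathcal N(\piK,m\Sigma^{-1})\big|_\cC\ \propto\ e^{g/m}\one_\cC .
\]
Its exploration cost, the expected utility that it gives up, is $c_1-g(\lambda_m^{\log})$ per unit of time. If $\cC$ is bounded, let $\lambda^{\mathrm{unif}}$ be the uniform density on $\cC$ and $g_0=g(\lambda^{\mathrm{unif}})$. Otherwise let $g_0=-\infty$.

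\begin{lm}
The function $m\mapsto g(\lambda^{\log}_m)$ decreases continuously and strictly from $c_1$ to $g_0$. Hence, if $g_0<0<c_1$, there is a unique $m_*>0$ with $g(\lambda^{\log}_{m_*})=0$.
\end{lm}
\begin{proof}
The function $\psi(p)=\ln\int_\cC e^{pg}$ is smooth and strictly convex on $(0,\infty)$, and $\psi'(1/m)=g(\lambda_m^{\log})$. As $p\to\infty$ we have $\psi(p)/p\to c_1$, so $\psi'(p)\to c_1$. If $\cC$ is bounded, then $\psi'(0+)=g_0$. Otherwise $\cC$ has infinite volume, so $\psi(0+)=\infty$ and $\psi'(0+)=-\infty$.
\end{proof}

We call $m_*$ the \emph{critical exploration rate} and set
\[
\nu=\lambda^{\log}_{m_*},\qquad \Psi=\ln\int_\cC e^{g/m_*}d\pi,\qquad \sigma_*^2=2q(\nu),\qquad s^2=\int g^2\nu\,d\pi,\qquad \kappa=\frac{\sigma_*^2}{2s^2}.
\]
None of these depends on $U$ or $m$. For $\cC=\R^d$ we have $g(\lambda^{\log}_m)=r+\rho^2/2-dm/2$, so that
\begin{equation}\label{e:uncon}
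m_*=\frac{2r+\rho^2}{d},\qquad \nu=\mathcal N(\piK,m_*\Sigma^{-1}),\qquad \sigma_*^2=2(r+\rho^2),\qquad s^2=\frac{d\,m_*^2}{2}.
\end{equation}

\section{Long-horizon optimal investment with exploration}\label{s:main}
\subsection{Limiting policy and wealth}
The following assumption takes the place of the positive interest rate in classical turnpike theorems.

\begin{asp}\label{a:1}
The function $U:(0,\infty)\to\R$ is nondecreasing, and there is $\gamma>1$ such that $c_\gamma>0$ and $U(x)\ge-C(1+x^{1-\gamma})$.
\end{asp}

The condition $c_\gamma>0$ holds for every $\gamma$ if $r>0$ and $0\in\cC$, or if $r\ge0$ and $\cC=\R^d$. It implies $c_1>0$.

\begin{thm}[Zero-growth turnpike]\label{t:main}
Let Assumption \ref{a:1} hold, let $g_0<0$, and suppose that
\begin{equation}\label{e:growth}
\limsup_{x\to\infty}\frac{U(x)}{\ln x}<\frac m{m_*}<\liminf_{x\to0}\frac{U(x)}{\ln x}.
\end{equation}
Then there is a constant $K$ such that, as $T\to\infty$, uniformly for $|\ln x|/\sqrt T$ bounded,
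\begin{equation}\label{e:value}
\frac{v_T(x)}m=\Psi T+\frac{\ln x}{m_*}-\frac{(\ln x)^2}{2s^2T}-\kappa\ln T+K+o(1).
\end{equation}
Moreover, for fixed $x>0$, every asymptotically optimal family has the following properties.
\begin{enumerate}
\item[(a)] If $t_T=o(T)$, then $\E\int_0^{t_T}D(\lambda^T_t|\nu)\,dt\to0$. Over the whole horizon,
\[
\E\int_0^TD(\lambda^T_t|\nu)\,dt=\kappa\ln T+O(1).
\]
\item[(b)] The process $(T^{-1/2}\ln X^T_{uT})_{0\le u\le1}$ converges in law in $C[0,1]$ to $\sigma_*$ times a standard Brownian bridge.
\item[(c)] We have $\E|\ln X^T_T|=O(1)$. If $y\mapsto U(e^y)$ is strictly concave, then $X^T_T$ converges in law on $(0,\infty)$, and the limit depends neither on $x$ nor on the family.
\end{enumerate}
\end{thm}

For $U_\gamma$ with $\gamma>1$, the two sides of \eqref{e:growth} are $0$ and $\infty$. The condition therefore holds for every $m>0$, and so does the concavity condition in (c). For $U=\ln$, condition \eqref{e:growth} fails, as it must.

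The proof is in Appendix \ref{ap:main}. Its starting point is the identity $h(\lambda)=\Psi-g(\lambda)/m_*-D(\lambda|\nu)$. Since $\E\int_0^Tg(\lambda_t)dt=\E Y_T-\ln x$, it gives
\begin{equation}\label{e:id}
\frac{J_T(x,\lambda)}m=\Psi T+\frac{\ln x}{m_*}-\E\Big[f(Y_T)+\int_0^TD(\lambda_t|\nu)\,dt\Big],\qquad f(y)=\frac y{m_*}-\frac{U(e^y)}m .
\end{equation}
By \eqref{e:growth}, $f$ tends to infinity in both directions. So the investor pays for deviating from $\nu$, and she pays for ending either poor or rich. A large terminal wealth is wasteful because it could have been spent on entropy. This also explains the Kelly portfolio: by \eqref{e:value}, $v_T(x)-v_T(1)\to(m/m_*)\ln x$, so her indirect utility becomes logarithmic.

\begin{rem}
By (b), $\min_{t\le T}X^T_t\to0$ and $\max_{t\le T}X^T_t\to\infty$ in probability, however risk averse the investor is. By L\'evy's law for the occupation time of a Brownian bridge, the fraction of $[0,T]$ that she spends below her initial wealth is asymptotically uniform on $[0,1]$.
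\end{rem}

\subsection{Exploration cost and certainty equivalent}
For logarithmic utility the exploration cost is proportional to $T$. For $\gamma>1$ it has an explicit finite limit.

\begin{cor}\label{c:cost}
Let $U=U_\gamma$ with $\gamma>1$, and let $g_0<0<c_\gamma$. For every $x>0$ and every asymptotically optimal family,
\[
U^{-1}\big(\E U(X_T^T)\big)\to\Big(\frac{m_*}m\Big)^{1/(\gamma-1)},\qquad
U(xe^{c_\gamma T})-\E U(X_T^T)\to\frac{m}{(\gamma-1)m_*}.
\]
\end{cor}
\begin{proof}
Using $\lambda^T$ with initial wealth $xe^b$ multiplies the wealth process by $e^b$ and leaves the entropy unchanged. Hence, by \eqref{e:value},
\[
\frac{1-e^{(1-\gamma)b}}{\gamma-1}\,\E\big[(X^T_T)^{1-\gamma}\big]\le v_T(xe^b)-v_T(x)+o(1)=\frac{mb}{m_*}+o(1)
\]
for every $b\in\R$. Letting $T\to\infty$, and then $b\to0$ from each side, gives $\E[(X_T^T)^{1-\gamma}]\to m/m_*$. Both limits follow, since $U(xe^{c_\gamma T})\to0$.
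\end{proof}

The cost is of order $m$ in units of utility, but this understates the damage. The classical certainty equivalent $xe^{c_\gamma T}$ is replaced by a constant that does not depend on $x$.

\section{The effect of the constraint and of the exploration rate}\label{s:regimes}
\subsection{Tight portfolio constraints}
The condition $g_0<0$ holds for every unbounded $\cC$, for instance when only short-selling is prohibited. If instead a uniformly random portfolio grows, the investor cannot spend all her growth on entropy.

\begin{thm}\label{t:unif}
Let Assumption \ref{a:1} hold, let $U$ be bounded above, and let $g_0>0$. Every asymptotically optimal family satisfies
\[
\E\int_0^TD(\lambda^T_t|\lambda^{\mathrm{unif}})\,dt\to0,\qquad \frac1T\ln X^T_T\to g_0\quad\text{in probability}.
\]
\end{thm}

Thus, for $U_\gamma$ with $\gamma>1$, $c_\gamma>0$ and $g_0\neq0$, the long-run growth rate is $\max(g_0,0)$, whatever the values of $\gamma$ and $m$. This is a long-horizon counterpart of the observation in \cite{CNN} that prohibiting both borrowing and short-selling makes exploration cheap.

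\subsection{Recovering Merton's strategy}
Merton's strategy survives when the classical value is exponentially large in absolute value.

\begin{prop}\label{p:merton}
Let $U=U_\gamma$ with $(1-\gamma)c_\gamma>0$, and let $\cC$ be bounded if $\gamma<1$. For every fixed $t$, every asymptotically optimal family satisfies
\[
\int_0^t\!\int_\cC|\pi-\pi^\gamma|^2\lambda_u^T(\pi)\,d\pi\,du\to0\quad\text{in probability}.
\]
\end{prop}

We can now say how fast $m$ must vanish for the exploratory policy to approximate the classical one.

\begin{cor}\label{c:phase}
Let $U=U_\gamma$ with $\gamma>1$, and let $m=m_0e^{-(\gamma-1)\beta T}$ with $m_0>0$ and $\beta\ge0$. On bounded time intervals, and in the senses above, asymptotically optimal policies converge to
\begin{enumerate}
\item[(a)] $\lambda^{\mathrm{unif}}$, if $\beta<\min(g_0,c_\gamma)$;
\item[(b)] the logarithmic policy $\lambda^{\log}_{m'}$ with $g(\lambda^{\log}_{m'})=\beta$, if $g_0<\beta<c_\gamma$;
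\item[(c)] the Dirac measure at $\pi^\gamma$, if $\beta>c_\gamma$.
\end{enumerate}
\end{cor}
\begin{proof}
We have $U(X_T)/m=U(e^{-\beta T}X_T)/m_0$. The process $e^{-\beta t}X_t$ is the wealth in the market with interest rate $r-\beta$ and the same $\theta$ and $\Sigma$. Apply Theorem \ref{t:unif}, Theorem \ref{t:main} and Proposition \ref{p:merton} to that market.
\end{proof}

The transition at $\beta=c_\gamma$ is discontinuous. For $\cC=\R^d$ the limit is $\mathcal N(\piK,\frac2d(c_1-\beta)\Sigma^{-1})$ for all $\beta<c_\gamma$, and it then jumps to the point mass at $\piK/\gamma$. In particular, the mean does not move gradually towards Merton's strategy as $\beta$ increases.

\subsection{Numerical example}
We take the parameters $r=0.03$, $\mu=0.08$, $\sigma=0.3$ of \cite{CNN}, with $\gamma=3$ and $m=0.01$. Merton's fraction is $0.185$ and $c_3\approx3.46\%$.

Without constraints, \eqref{e:uncon} gives $m_*\approx0.0878$, $\nu\approx\mathcal N(0.556,\,0.975)$ and $\sigma_*\approx0.34$. The certainty equivalent tends to about $2.96$ for every initial wealth.

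For $\cC=[0,b]$ we have $g_0=0.03+0.025\,b-0.015\,b^2$. With $b=1$ the limiting policy is uniform and wealth grows at $4\%$ a year. Growth disappears once the leverage cap $b$ exceeds the positive root of $g_0$, which is about $2.47$.

\section{Markets with random coefficients}\label{s:random}
A time-averaged form of Theorem \ref{t:main} holds beyond the Black--Scholes model. Enlarge the filtration so that it carries a progressively measurable process $(r_t,\theta_t,\Sigma_t)$ independent of $W$. Suppose that $0\in\cC$ and that this process takes values in a compact set on which $r>0$ and $\Sigma$ is positive definite. Define $g_t$ and $q_t$ accordingly and use them in \eqref{e:Y}.

\begin{thm}\label{t:random}
Suppose that for some $m_*>0$ the densities $\nu_t\propto e^{g_t/m_*}\one_\cC$ have growth rates $b_t=g_t(\nu_t)$ satisfying
\begin{equation}\label{e:mix}
\E\sup_{0\le u\le l}\Big|\int_t^{t+u}b_{t'}\,dt'\Big|^2\le Cl\qquad\text{for all }t\ge0,\ l\ge1 .
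\end{equation}
Let $U$ be nondecreasing, satisfy \eqref{e:growth}, and satisfy $U(x)\ge-C(1+x^{1-\gamma})$ for some $\gamma>1$. Then every asymptotically optimal family has
\[
\E\int_0^TD(\lambda^T_t|\nu_t)\,dt+\E|\ln X^T_T|=O(\ln T).
\]
\end{thm}

\begin{rem}
Condition \eqref{e:mix} holds if the coefficients are functions of a stationary Markov factor whose semigroup converges exponentially in $L^2$, and $m_*$ solves $\E b_t=0$. Indeed, $\chi_t=\int_t^\infty\E[b_u|\cF_t]du$ is then stationary and square integrable, and $\chi_t+\int_0^tb_u\,du$ is a martingale with stationary increments. One concludes by Doob's inequality, the bound $\max_{j\le l}\chi_j^2\le\sum_{j\le l}\chi_j^2$ over integer times, and the boundedness of $b$. For $\cC=\R^d$ this gives $m_*=\E[2r_t+\rho_t^2]/d$.
\end{rem}

\section{Conclusion}\label{s:concl}
At long horizons, a constant entropy reward is not a small perturbation for an investor with risk aversion above one. Unless her constraint is tight, she converts all the growth of the market into exploration and adopts the logarithmic policy at the critical rate $m_*$. An RL algorithm that solves the regularized problem exactly will therefore learn a policy that, far from maturity, carries almost no information about her risk aversion. This is a reason, beyond tractability, for the wealth-dependent and recursive exploration rates of \cite{CG,LYYZ,DDJZ2,NN}. We have not treated the boundary cases $g_0=0$ and $c_\gamma=0$. It also remains open to identify the limiting law of terminal wealth and to prove the bridge limit with random coefficients.

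\appendix
\section{Technical proofs of Section \ref{s:main}}\label{ap:main}
Throughout this appendix the hypotheses of Theorem \ref{t:main} hold and $k=\gamma-1$. For some $\delta>0$, the function $f$ in \eqref{e:id} satisfies
\begin{equation}\label{e:f}
\delta|y|-C\le f(y)\le C(1+|y|+e^{-ky}).
\end{equation}
We first subtract an explicit function from the cost in \eqref{e:id}, which leaves a nonnegative loss. We then show that the minimal loss is bounded, and that it converges. Convergence forces nearly optimal policies to incur almost no loss far from maturity, and the theorem follows from this.

\subsection{Exponential tilts}
For $\xi\in\R^2$ put
\[
M(\lambda)=(g(\lambda),q(\lambda)),\qquad \Lambda(\xi)=\ln\int e^{\xi_1g+\xi_2q}\nu\,d\pi,\qquad \nu_\xi=e^{\xi_1g+\xi_2q-\Lambda(\xi)}\nu .
\]
Since $\nu$ has Gaussian tails, $\Lambda$ is finite and smooth near some closed ball $\{|\xi|\le2\xi_0\}$, and $\nabla\Lambda(\xi)=M(\nu_\xi)$ there. Its Hessian is the covariance matrix of $(g,q)$ under $\nu_\xi$. This is positive definite, because $\theta\neq0$ makes $1,g,q$ linearly independent on $\cC$. By the inverse function theorem, every vector close to $M(\nu)$ equals $M(\nu_\xi)$ for a unique $|\xi|\le\xi_0$, which depends smoothly on the vector.

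For $|\xi|,|\xi'|\le\xi_0$ and any density $\lambda$ on $\cC$ with $q(\lambda)<\infty$,
\begin{align}
D(\lambda|\nu_\xi)&=D(\lambda|\nu)-\xi\cdot M(\lambda)+\Lambda(\xi),\label{e:t1}\\
|M(\lambda)-M(\nu_\xi)|&\le C\big(D(\lambda|\nu_\xi)^{1/2}+D(\lambda|\nu_\xi)\big),\label{e:t2}\\
|M(\lambda)|+D(\lambda|\nu_{\xi'})&\le C\big(1+D(\lambda|\nu_\xi)\big),\label{e:t3}\\
D(\nu_{\xi'}|\nu_\xi)\le C|\xi'-\xi|^2&\le C|M(\nu_{\xi'})-M(\nu_\xi)|^2.\label{e:t4}
\end{align}
Indeed, \eqref{e:t1} is immediate and holds for $|\xi|\le2\xi_0$. The inequality $D(\lambda|\nu_{\xi+\xi'})\ge0$ then gives
\[
\xi'\cdot(M(\lambda)-M(\nu_\xi))\le D(\lambda|\nu_\xi)+C|\xi'|^2 .
\]
Taking $|\xi'|=\min(\xi_0,D(\lambda|\nu_\xi)^{1/2})$ yields \eqref{e:t2}. Next, \eqref{e:t3} follows from \eqref{e:t1} and \eqref{e:t2}. Finally, \eqref{e:t4} follows from the upper and lower bounds on the Hessian of $\Lambda$.

\subsection{The loss of a plan}
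Given $\eta>0$, define $\phi\ge0$ by $\phi(0)=0$ and $\phi'(z)=z/(s^2+|z|/\eta)$. Then $|\phi'|<\eta$, $0<\phi''\le s^{-2}$, and $\phi''$ is Lipschitz. For $\tau\ge\tau_0\ge1$ and $z=y/\tau$, put
\begin{gather*}
w(\tau,y)=\tau\phi(z)+\kappa\ln\tau+N\tau^{-1/2}-N',\\
\xi(\tau,z)=-(w_y,w_{yy})=-\big(\phi'(z),\phi''(z)/\tau\big),\\
R(\tau,z)=-w_\tau-\Lambda(\xi(\tau,z)),\qquad F(y)=f(y)-w(\tau_0,y).
\end{gather*}

\begin{lm}\label{l:w}
The positive constants $\eta,\tau_0,N,N'$ can be chosen so that $|\xi(\tau,z)|\le\xi_0$, $F(y)\ge\delta|y|/2$, and
\[
R(\tau,z)\ge|\phi'(z)|^3\ \text{ for all }z,\qquad R(\tau,z)\le C(|z|^3+\tau^{-3/2})\ \text{ for }|z|\le1 .
\]
\end{lm}
\begin{proof}
Since $M(\nu)=(0,\kappa s^2)$, Taylor's formula gives
\[
\big|\Lambda(\xi)-\tfrac12s^2\xi_1^2-\kappa s^2\xi_2\big|\le C_0(|\xi_1|^3+|\xi_1\xi_2|+\xi_2^2),\qquad|\xi|\le\xi_0 .
\]
Choose $\eta\le\min(\xi_0,\delta)/2$ with $s^2/(3\eta)\ge C_0+2$, and $\tau_0\ge\max(1,2/(s^2\xi_0))$. Then $|\xi(\tau,z)|\le\xi_0$. With $p=\phi'(z)$ we have $z=s^2p/(1-|p|/\eta)$ and $s^2\phi''(z)=(1-|p|/\eta)^2$. Since $d(z\phi'-\phi)=z\,dp$,
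\[
\Theta:=z\phi'(z)-\phi(z)-\tfrac12s^2p^2=\int_0^{|p|}\frac{s^2u^2}{\eta-u}\,du\ge(C_0+2)|p|^3,
\]
and $\Theta\le C|z|^3$ for $|z|\le1$. Now $-w_\tau=z\phi'-\phi-\kappa/\tau+\frac N2\tau^{-3/2}$. Hence, using Young's inequality in the last step,
\[
\big|R-\Theta-\tfrac N2\tau^{-3/2}\big|\le C_0|p|^3+C(|p|\tau^{-1}+\tau^{-2})\le(C_0+1)|p|^3+C_1\tau^{-3/2},
\]
where $C_1$ does not depend on $N$. Take $N=2C_1$. Finally $\tau_0\phi(y/\tau_0)\le\delta|y|/2$, so \eqref{e:f} gives the bound on $F$ for large $N'$.
\end{proof}

For the rest of this appendix we shift time, so that \emph{maturity is at time $0$} and the investment starts at $-T$. A \emph{plan} on $[-T,0]$ consists of an integrable $\cF_{-T}$-measurable initial value $Y_{-T}$ and an admissible policy. Put
\[
\tau_t=\tau_0-t,\qquad Z_t=Y_t/\tau_t,\qquad \xi_t=\xi(\tau_t,Z_t),\qquad \ell_t=D(\lambda_t|\nu_{\xi_t})+R(\tau_t,Z_t)\ge0 .
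\]
By \eqref{e:t3}, we have $|M(\lambda_t)|+|h(\lambda_t)|\le C(1+\ell_t)$. So the policies constructed below, for which $\E\int\ell_t\,dt<\infty$, are admissible. From \eqref{e:Y},
\begin{equation}\label{e:Z}
dZ_t=\tau_t^{-1}\big[(g(\lambda_t)+Z_t)\,dt+\sqrt{2q(\lambda_t)}\,dW_t\big].
\end{equation}
By It\^o's formula, \eqref{e:t1} and the boundedness of $w_y$,
\begin{equation}\label{e:mart}
w(\tau_t,Y_t)+\int_{-T}^t\big(D(\lambda_u|\nu)-\ell_u\big)du\quad\text{is a martingale.}
\end{equation}
The \emph{loss} of the plan is
\begin{equation}\label{e:loss}
\cL=\E\Big[\int_{-T}^0\ell_t\,dt+F(Y_0)\Big]=\E\Big[f(Y_0)+\int_{-T}^0D(\lambda_t|\nu)\,dt-w(\tau_{-T},Y_{-T})\Big].
\end{equation}
By \eqref{e:id}, maximizing $J_T(x,\cdot)$ is the same as minimizing the loss among plans with $Y_{-T}=\ln x$.

Let $\cL_*(T)\ge0$ be the infimum of the loss over all plans on $[-T,0]$, with arbitrary initial value. The restriction of a plan to $[-S,0]$ is again a plan, so
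\begin{equation}\label{e:restr}
\E\int_{-T}^{-S}\ell_t\,dt\le\cL-\cL_*(S),\qquad 0\le S\le T.
\end{equation}
In particular, $\cL_*$ is nondecreasing.

\subsection{A steering policy}
Let $\bar\lambda$ be uniform on a neighborhood of $\pi^\gamma$ in $\cC$, so small that $\bar c:=g(\bar\lambda)-kq(\bar\lambda)>0$. Choose $0<z_0\le\min(1,\bar c)$ so small that, for $|z|\le z_0$, there is a smooth function $\alpha(z)=-z/s^2+O(z^2)$ with $|\alpha|\le\xi_0$ and $g(\nu_{(\alpha(z),0)})=-z$.

The \emph{steering policy} is started at a stopping time $t_0$ at which $|Z_{t_0}|<z_0$. It uses $\nu_{(\alpha(Z_t),0)}$ until the first time $\zeta$ at which $|Z_t|=z_0$, and $\bar\lambda$ afterwards. We set $\zeta=0$ if there is no such time. Before $\zeta$, equation \eqref{e:Z} has zero drift and a Lipschitz diffusion coefficient, so the policy is well defined. Write $H_t=\tau_t|Z_t|^3$.

\begin{lm}\label{l:steer}
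The steering policy satisfies
\begin{equation}\label{e:s1}
\E\Big[\int_{t_0}^0\ell_t\,dt+F(Y_0)\,\Big|\,\cF_{t_0}\Big]\le C(1+H_{t_0}).
\end{equation}
If it is started at time $-T$ from $Y_{-T}=y$, then for $1\le S\le T$ and $G\in\cF_{-S}$,
\begin{equation}\label{e:s2}
\E\Big[\int_{-T}^{-S}\ell_t\,dt+\one_G\Big(\int_{-S}^0\ell_t\,dt+F(Y_0)\Big)\Big]\le C\big(\PP(G)+|y|^3T^{-2}+S^{-1/2}\big).
\end{equation}
\end{lm}
\begin{proof}
Before $\zeta$ we have $|(\alpha(Z_t),0)-\xi_t|\le C(Z_t^2+1/\tau_t)$. By \eqref{e:t4} and Lemma \ref{l:w}, this gives $\ell_t\le C(|Z_t|^3+\tau_t^{-3/2})$. Also, the drift of $H$ before $\zeta$ is
\[
-|Z_t|^3+6q(\lambda_t)|Z_t|/\tau_t\le-\tfrac12|Z_t|^3+C\tau_t^{-3/2}.
\]
Hence, for deterministic $t$ with $t_0\le t\le0$,
\begin{equation}\label{e:s3}
\E\Big[H_{t\wedge\zeta}+\int_{t_0}^{t\wedge\zeta}\ell_u\,du\,\Big|\,\cF_{t_0}\Big]\le C(H_{t_0}+\tau_t^{-1/2}).
\end{equation}
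On $\{\zeta<0\}$ we have $\E[|Y_0|\,|\,\cF_\zeta]\le C\tau_\zeta$ and, because $z_0\le\bar c$,
\[
\E[e^{-kY_0}|\cF_\zeta]=e^{-kY_\zeta-k\bar c|\zeta|}\le e^{kz_0\tau_0}.
\]
By \eqref{e:mart}, \eqref{e:f} and $w\ge-N'$, it follows that on this event
\begin{equation}\label{e:s4}
\E\Big[\int_\zeta^0\ell_t\,dt+F(Y_0)\,\Big|\,\cF_\zeta\Big]=\E[f(Y_0)|\cF_\zeta]+|\zeta|D(\bar\lambda|\nu)-w(\tau_\zeta,Y_\zeta)\le C\tau_\zeta\le CH_\zeta .
\end{equation}
On $\{\zeta=0\}$ we have $|Y_0|\le z_0\tau_0$, so $F(Y_0)\le C$. Now \eqref{e:s3} with $t=0$ gives \eqref{e:s1}. For \eqref{e:s2}, use \eqref{e:s4} on $\{\zeta\le-S\}$, use \eqref{e:s1} at time $-S$ on $G\cap\{\zeta>-S\}$, and apply \eqref{e:s3} with $t=-S$.
\end{proof}

Steering from $y=0$ shows that $\cL_*$ is bounded. Hence
\[
\cL_\infty:=\lim_{T\to\infty}\cL_*(T)<\infty .
\]

\subsection{Paths with small loss}
Define
\[
Z^*_t=\sigma_*\int_{-\infty}^t\frac{dW_u}{\tau_u},\qquad
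A_t=\int_{-T}^t(g(\lambda_u)+Z_u)\,du+\int_{-T}^t\big(\sqrt{2q(\lambda_u)}-\sigma_*\big)dW_u .
\]
Then $d(Z-Z^*)=dA/\tau$. By Doob's inequality, $\sup_{t\le-S}|Z_t^*|=O_P(S^{-1/2})$.

\begin{lm}\label{l:path}
Consider a sequence of plans on $[-T,0]$ and numbers $S\to\infty$ with $S/T\to0$. Suppose that $\varepsilon:=\E\int_{-T}^{-S}\ell_t\,dt\to0$ and $Z_{-T}=o_P(S^{-1/2})$. Then
\[
\sup_{[-T,-S]}|Z-Z^*|=o_P(S^{-1/2}),\qquad \sup_{[-T,-S]}|A|=o_P(T^{1/2}).
\]
\end{lm}
\begin{proof}
Let $\varrho$ be the minimum of $-S$ and the first time at which $|Z_t|\ge1$. Before $\varrho$, Lemma \ref{l:w} gives $|Z_t|\le C\ell_t^{1/3}$. Taylor's formula for $\nabla\Lambda$ gives
\[
g(\nu_{\xi_t})=-Z_t+O(Z_t^2+1/\tau_t),\qquad 2q(\nu_{\xi_t})=\sigma_*^2+O(|Z_t|+1/\tau_t).
\]
Together with \eqref{e:t2} and $(\sqrt a-\sqrt b)^2\le|a-b|$, this yields
\[
|g(\lambda_t)+Z_t|\le C(\ell_t^{1/2}+\ell_t+\tau_t^{-1}),\qquad
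\big(\sqrt{2q(\lambda_t)}-\sigma_*\big)^2\le C(\ell_t^{1/3}+\ell_t+\tau_t^{-1}).
\]
For $\varepsilon\le1$, the inequalities of H\"older and Doob now give
\[
\E\sup_{t\le\varrho}\Big|\int_{-T}^t\frac{dA_u}{\tau_u}\Big|\le C\big(\sqrt{\varepsilon/S}+S^{-2/3}\big),\qquad
\E\sup_{t\le\varrho}|A_t|\le C\big(\sqrt{\varepsilon T}+T^{1/3}\big).
\]
Since $Z_{-T}-Z^*_{-T}=o_P(S^{-1/2})$, both claims hold on $[-T,\varrho]$. In particular $Z_\varrho\to0$ in probability, so $\PP(\varrho=-S)\to1$.
\end{proof}

\subsection{Joining two plans}
The next lemma is the main step.

\begin{lm}\label{l:glue}
If $y_T=O(\sqrt T)$, then the infimum of the loss over plans with $Y_{-T}=y_T$ tends to $\cL_\infty$.
\end{lm}
\begin{proof}
The infimum is at least $\cL_*(T)$. It therefore suffices to construct a plan from $y_T$ with loss at most $\cL_\infty+o(1)$. Put $S=\sqrt T$.

\emph{Step 1: two plans that come close.} Let plan 1 be a plan on $[-T,0]$ with loss at most $\cL_*(T)+1/T$. By \eqref{e:restr}, $\E\int_{-T}^{-S}\ell^1_t\,dt\to0$. Since $\ell^1\ge|\phi'(Z^1)|^3$, there is a deterministic $t_1\in[-T,-T/2]$ with $\E|\phi'(Z^1_{t_1})|^3\le C/T$. Thus $Z^1_{t_1}=O_P(T^{-1/3})=o_P(S^{-1/2})$, and Lemma \ref{l:path} applies to plan 1 on $[t_1,0]$.

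Let plan 2 be the steering policy from $y_T$. By \eqref{e:s2}, Lemma \ref{l:path} applies to it as well. Both plans are close to the same process $Z^*$, so
\[
\Delta:=Y^2_{-3S}-Y^1_{-3S}=o_P(S^{1/2}),\qquad \sup_{[-3S,-S]}|Z^1|=O_P(S^{-1/2}).
\]
Choose $\epsilon_T\to0$ so slowly that the event
\[
G=\{|\Delta|\le\epsilon_TS^{1/2},\ |Z^1_{-3S}|<S^{-1/3}\}\in\cF_{-3S}
\]
has probability tending to one. The new plan follows plan 2 until $-3S$, and until maturity on $G^c$. By \eqref{e:s2}, these parts contribute $o(1)$ to its loss.

\emph{Step 2: closing the gap on $G$.} Fix a small constant $\epsilon_0\in(0,1]$. Call a time $t$ \emph{quiet} if $\ell^1_t\le\epsilon_0$, and let $Q_t$ be the measure of the set of quiet times in $[-3S,t]$. Define
\[
\zeta_1=\inf\{t:Q_t=S\},\qquad \zeta_2=\inf\{t\ge-3S:|Z^1_t|\ge S^{-1/3}\}\wedge(-S),
\]
with $\inf\emptyset=\infty$. On $[-3S,\zeta_1\wedge\zeta_2)$, the new plan uses $\lambda^1_t$ at times that are not quiet. At quiet times it uses the tilt $\lambda_t\in\{\nu_\xi:|\xi|\le\xi_0\}$ determined by
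\[
M(\lambda_t)=M(\lambda^1_t)-(\Delta/S,\,0).
\]
By \eqref{e:t2}, the right side lies within $C(\epsilon_0^{1/2}+S^{-1/3})$ of $M(\nu)$. So the tilt exists when $\epsilon_0$ is small and $T$ is large. The new plan has the same volatility as plan 1, and therefore
\[
Y_t-Y^1_t=\Delta(1-Q_t/S),\qquad |Z_t-Z_t^1|+|\xi_t-\xi^1_t|\le C|\Delta|/S .
\]
At quiet times, \eqref{e:t4} and \eqref{e:t2} give $D(\lambda_t|\nu_{\xi_t})\le C(\ell^1_t+\Delta^2/S^2)$. At other times, \eqref{e:t3} gives $D(\lambda_t|\nu_{\xi_t})\le C(1+\ell_t^1)\le C\ell^1_t$. Using Lemma \ref{l:w} and $|Z^1_t|^3\le C\ell^1_t$ to bound $R$, we obtain in both cases
\[
\ell_t\le C\big(\ell^1_t+\epsilon_T^2/S+S^{-3/2}\big).
\]
This phase lies within $[-3S,-S]$, so it contributes $o(1)$ to the loss.

\emph{Step 3: the remaining time on $G$.} If $\zeta_1\le\zeta_2$, then $Y_{\zeta_1}=Y^1_{\zeta_1}$, and the new plan copies plan 1 from then on. Since $\ell^1$ and $F$ are nonnegative, this contributes at most the loss of plan 1.

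If $\zeta_2<\zeta_1$, we start the steering policy at $\zeta_2$. For large $T$ we have $|Z_{\zeta_2}|\le2S^{-1/3}$ and $\tau_{\zeta_2}\le4S$. By \eqref{e:s1}, this contributes at most $C\,\PP(G\cap\{\zeta_2<\zeta_1\})$. On this event, either $\sup_{[-3S,-S]}|Z^1|\ge S^{-1/3}$ or $\int_{-3S}^{-S}\ell_t^1dt\ge\epsilon_0S$. By Step 1, both have probability tending to zero. The total loss is thus at most $\cL_\infty+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
For $y=O(\sqrt T)$ we have
\[
w(\tau_{-T},y)=\frac{y^2}{2s^2T}+\kappa\ln T-N'+o(1).
\]
So \eqref{e:id}, \eqref{e:loss} and Lemma \ref{l:glue} give \eqref{e:value} with $K=N'-\cL_\infty$.

Now fix $y=\ln x$ and an asymptotically optimal family, shifted to $[-T,0]$. By Lemma \ref{l:glue}, its loss tends to $\cL_\infty$. By \eqref{e:restr},
\begin{equation}\label{e:small}
\E\int_{-T}^{-S}\ell_t\,dt\to0\qquad\text{whenever }S\to\infty,\ S\le T .
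\end{equation}
Moreover, $\E F(Y_0)$ is bounded. By Lemma \ref{l:w}, so are $\E|Y_0|$ and $\E|f(Y_0)|$. This proves the first assertion of (c).

\emph{Proof of (a).} Take $S=T-t_T$. By \eqref{e:mart}, \eqref{e:small} and $\phi\ge0$,
\[
\E\int_{-T}^{-S}D(\lambda_t|\nu)\,dt=w(\tau_{-T},y)-\E w(\tau_{-S},Y_{-S})+o(1)\le\kappa\ln\frac{\tau_{-T}}{\tau_{-S}}+o(1)\to0 .
\]
The formula for the whole horizon follows from \eqref{e:loss}, because $\cL$ and $\E|f(Y_0)|$ are bounded.

\emph{Proof of (b).} The process $B_t=\tau_t(Z_{-T}+Z^*_t-Z^*_{-T})$ is a Brownian bridge with volatility $\sigma_*$, from $y$ at time $-T$ to $0$ at time $\tau_0$. After rescaling, it has the asserted limit. So it suffices to show that $\sup_{[-T,0]}|Y-B|=o_P(\sqrt T)$. Integration by parts gives
\[
|Y_t-B_t|=\Big|\tau_t\int_{-T}^t\frac{dA_u}{\tau_u}\Big|=\Big|A_t-\tau_t\int_{-T}^t\frac{A_u}{\tau_u^2}\,du\Big|\le2\sup_{[-T,t]}|A| .
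\]
Take $S=T^{1/4}$. By \eqref{e:small} and Lemma \ref{l:path}, this is $o_P(\sqrt T)$ uniformly on $[-T,-S]$. On $[-S,0]$, the bounds $|M(\lambda_t)|\le C(1+\ell_t)$ and $\E|Y_0|\le C$ give $\E\sup|Y|\le CS$. Also $\sup_{[-S,0]}|B|=o_P(\sqrt T)$, because the limiting bridge is continuous and ends at zero.

\emph{Proof of the convergence in (c).} We first construct a midpoint of two densities $\lambda^1,\lambda^2$ on $\cC$ with finite second moments and entropies. Let $\lambda'$ be the law of $(\pi^1+\pi^2)/2$ under their optimal coupling for the quadratic cost, and let $\lambda''=(\lambda^1+\lambda^2)/2$. Both are supported in $\cC$, and the mean of each is the average of the two means. Both have entropy at least $(h(\lambda^1)+h(\lambda^2))/2$. For $\lambda''$ this is the concavity of $h$, and for $\lambda'$ it is the displacement convexity of $-h$ \cite{McC}. By Minkowski's inequality and the concavity of the square root,
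\[
\sqrt{q(\lambda')}\le\tfrac12\big(\sqrt{q(\lambda^1)}+\sqrt{q(\lambda^2)}\big)\le\sqrt{q(\lambda'')}.
\]
Hence, for some mixture $\tilde\lambda$ of $\lambda'$ and $\lambda''$, the number $\sqrt{q(\tilde\lambda)}$ equals the middle term. The volatility of $\tilde\lambda$ is then the average of the two volatilities, while its growth rate and entropy are at least the respective averages. The construction is measurable, since the optimal coupling is unique and depends continuously on its marginals in the quadratic Wasserstein metric.

Now take two asymptotically optimal sequences of plans, with horizons $T_1,T_2\to\infty$ and fixed, possibly different, initial wealths. Put $S=\min(T_1,T_2)^{1/2}$. By \eqref{e:small} and Lemma \ref{l:path}, there are numbers $\epsilon\to0$ such that
\[
G=\{|Y^1_{-S}-Y^2_{-S}|\le\epsilon\sqrt S\}
\]
has probability tending to one. The \emph{midpoint plan} on $[-S,0]$ starts at $(Y^1_{-S}+Y^2_{-S})/2$ and uses $\tilde\lambda_t$. Its terminal value is at least $(Y^1_0+Y^2_0)/2$.

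With $V(y)=U(e^y)/m$, the loss of any plan on $[-S,0]$ can be written as
\[
\E\Big[\Psi S+\frac{Y_{-S}}{m_*}-w(\tau_{-S},Y_{-S})-V(Y_0)-\int_{-S}^0h(\lambda_t)\,dt\Big].
\]
For $i=1,2$, consider the plan that equals the midpoint plan on $G$ and plan $i$ on $G^c$. Average the two losses, and use $w_{yy}(\tau_{-S},\cdot)\le1/(s^2S)$ and the monotonicity of $V$. This gives
\[
\cL_*(S)\le\cL_\infty+o(1)+C\epsilon^2-\E\Big[\one_G\Big(V\Big(\frac{Y^1_0+Y^2_0}2\Big)-\frac{V(Y_0^1)+V(Y_0^2)}2\Big)\Big].
\]
The last integrand is nonnegative, so its expectation tends to zero. Since $Y^1_0$ and $Y^2_0$ are tight and $V$ is strictly concave, $Y^1_0-Y^2_0\to0$ in probability. The two sequences were arbitrary. Hence the shifted terminal values are Cauchy in probability, and all of them have the same limit. \qed

\section{Technical proofs of Section \ref{s:regimes}}
We return to the time interval $[0,T]$, with $k=\gamma-1$ and $y=\ln x$.

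\subsection{Proof of Theorem \ref{t:unif}}
Put $f_0(y')=(\sup U-U(e^{y'}))/m$. Then $0\le f_0(y')\le C(1+e^{-ky'})$, and $f_0$ vanishes at $+\infty$. Since $h(\lambda)=\ln|\cC|-D(\lambda|\lambda^{\mathrm{unif}})$, the problem is to minimize
\[
I=\E\Big[f_0(Y_T)+\int_0^TD(\lambda_t|\lambda^{\mathrm{unif}})\,dt\Big]\ge0.
\]
Take $\bar\lambda$ and $\bar c>0$ as in the steering policy, which requires only $c_\gamma>0$. Use $\lambda^{\mathrm{unif}}$ until the first time $\zeta$ at which $Y_t=-\bar c(T-t)$, and $\bar\lambda$ afterwards. Up to $\zeta$,
\[
Y_t+\bar c(T-t)\ge y+\min(g_0,\bar c)\,T+\sqrt{2q(\lambda^{\mathrm{unif}})}\,W_t ,
\]
so $\PP(\zeta\le T)\le Ce^{-T/C}$. On this event $\E[e^{-kY_T}|\cF_\zeta]=1$, so it contributes at most $C(1+T)e^{-T/C}$ to $I$. On its complement, for large $T$, $Y_T$ is positive, and it tends to infinity in probability. Hence $I\to0$ for this policy, and therefore for every asymptotically optimal family.

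Finally, Pinsker's inequality gives $|g(\lambda_t)-g_0|\le CD(\lambda_t|\lambda^{\mathrm{unif}})^{1/2}$, and the volatility is bounded. So $Y_T/T\to g_0$ in probability. \qed

\subsection{Proof of Proposition \ref{p:merton}}
Put
\[
\Gamma_t=e^{-k(Y_t-y-c_\gamma t)},\qquad \Delta_t=c_\gamma-g(\lambda_t)+kq(\lambda_t),\qquad I=\E\int_0^T\Gamma_t\Delta_t\,dt .
\]
Since $\pi^\gamma$ maximizes a concave quadratic over the convex set $\cC$,
\begin{equation}\label{e:gap}
\Delta_t\ge\gamma\int q(\pi-\pi^\gamma)\lambda_t(\pi)\,d\pi .
\end{equation}
By It\^o's formula, $\Gamma_t-k\int_0^t\Gamma_u\Delta_u\,du$ is a local martingale. We claim that $\E\Gamma_T=1+kI$ whenever $J_T$ is finite. For $\gamma<1$ this holds because the coefficients are bounded. For $\gamma>1$, the bound $g\le c_1$ and Jensen's inequality give $\Gamma_\varrho\le e^{k(c_1-c_\gamma)T}\E[\Gamma_T|\cF_\varrho]$ for all stopping times $\varrho\le T$. So the variables $\Gamma_\varrho$ are uniformly integrable, and the claim follows by localization. Consequently
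\[
\E U(X_T)=U(xe^{c_\gamma T})-a_TI,\qquad a_T=x^{-k}e^{-kc_\gamma T},
\]
and $a_T$ grows exponentially by hypothesis.

Next, $\E\int_0^Th(\lambda_t)dt\le CT+I$. This is clear for bounded $\cC$. For $\gamma>1$ it follows from $h(\lambda)\le\ln\int_\cC e^g-g(\lambda)$ and
\[
-\E[Y_T-y-c_\gamma T]\le k^{-1}\ln\E\Gamma_T\le I .
\]
Let $\mathcal B\subseteq\cC$ be a ball. The constant policy that is uniform on $\pi^\gamma+T^{-2}(\mathcal B-\pi^\gamma)$ has $I\le C/T$ and entropy at least $-C\ln T$. Comparing with it, an asymptotically optimal family satisfies
\[
(a_T-m)I\le Ca_T/T+CT\ln T .
\]
Hence $I\to0$.

Fix $t$, and let $\varrho$ be the minimum of $t$ and the first time at which $\int_0^\cdot\Delta_u\,du=1$. By \eqref{e:gap}, $|g(\lambda_u)|+q(\lambda_u)\le C(1+\Delta_u)$, so $\sup_{u\le\varrho}|\ln\Gamma_u|=O_P(1)$. Therefore $\int_0^\varrho\Delta_u\,du\to0$ in probability. In particular $\PP(\varrho=t)\to1$, and \eqref{e:gap} completes the proof. \qed

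\section{Technical proofs of Section \ref{s:random}}
\subsection{Proof of Theorem \ref{t:random}}
The identity \eqref{e:id} holds with $\nu_t$ in place of $\nu$ and $\E\int_0^T\ln(\int_\cC e^{g_t/m_*})\,dt$ in place of $\Psi T$. The bounds \eqref{e:f} hold as well. It therefore suffices to find one policy with
\[
\E\Big[f(Y_T)+\int_0^TD(\lambda_t|\nu_t)\,dt\Big]\le C\ln T .
\]
Put $\tau_t=T-t+1$ and $Z_t=Y_t/\tau_t$. By compactness, the uniform density $\bar\lambda$ on a small neighborhood of $0$ in $\cC$ satisfies $g_t(\bar\lambda)-kq_t(\bar\lambda)\ge\bar c>0$ and $D(\bar\lambda|\nu_t)\le C$. The variance of $g_t$ under $\nu_t$ is bounded away from zero. Hence there is $z_0\in(0,\bar c]$ such that, for $|z|\le z_0$, some tilt of $\nu_t$ by $e^{\alpha g_t}$ has growth rate $b_t-z$ and relative entropy at most $Cz^2$. Its volatility is bounded and Lipschitz in $z$, uniformly in the coefficients.

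For large $T$, use this tilt with $z=Z_t$ until the first time $\zeta$ at which $|Z_t|=z_0$, and use $\bar\lambda$ afterwards. Before $\zeta$,
\[
dZ_t=\tau_t^{-1}\big(b_t\,dt+\sqrt{2q_t(\lambda_t)}\,dW_t\big).
\]
Split $[0,t]$ into the blocks on which $\tau_u\in[2^j\tau_t,2^{j+1}\tau_t]$, $j\ge0$. By integration by parts and \eqref{e:mix}, the largest increment of $\int b_u\tau_u^{-1}du$ within block $j$ has $L^2$ norm at most $C(2^j\tau_t)^{-1/2}$. Summing over $j$, and applying Doob's inequality to the stochastic integral, we obtain
\[
\E\sup_{u\le t\wedge\zeta}Z_u^2\le C/\tau_t .
\]
So the relative entropy cost before $\zeta$ is at most $C\ln T$, and $\PP(\zeta\le t)\le C/\tau_t$. As in \eqref{e:s4}, the conditional cost after $\zeta$ is at most $C\tau_\zeta$ on $\{\zeta<T\}$. Moreover,
\[
\E[\tau_\zeta\one_{\{\zeta<T\}}]\le1+\int_0^T\PP(\zeta\le t)\,dt\le C\ln T .
\]
On the complementary event $|Y_T|\le z_0$, so $f(Y_T)\le C$. \qed

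\end{document}
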